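# The Storage Cost of a Quorum: Passes, Memory and Regret in Budget Limited Robust Crowdsensing

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the BLISS problem of Han, Zhang and Luo, a task owner spends a budget $G$ on teams of at least $m$ out of $d$ participants, whose prices are known and whose values must be learned. Their policy stores statistics for all $d$ participants. We show how far this storage can be reduced when prices lie in $[1,2]$ and the owner scans the participants $P$ times, keeps $M$ words, and hires only participants it has kept. The answer changes at $P=m$. With $m$ passes, $O(m)$ words give regret $\tilde O(m^2d^{1/3}G^{2/3})$. For fixed $P<m$, the minimax regret is $\tilde\Theta(G/M^{P(P+3)/2})$, provided that $M$ lies between a polylogarithm and $d^{1/P}$ divided by a polylogarithm, and that $G\ge dM^{3P(P+3)/2}$. The lower bound holds even for noiseless values. In particular, for fixed $m\ge2$, a one-pass policy needs nearly linear storage to retain the guarantee of BLISS.**

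## I. Introduction

A crowdsensing task usually needs a minimum number of participants in every time slot, which we call its *quorum*. Han, Zhang and Luo [1] modeled such tasks as a budgeted bandit problem. Their policy, BLISS, repeatedly hires the team with the best optimistic *Revenue-Cost Ratio* (RCR). Treating every team as an arm would need exponential storage. BLISS keeps two numbers per participant and has regret logarithmic in the budget.

Later work studied the regret of such problems [2]–[4]. We ask whether the storage can be improved. For ordinary bandits, a learner that scans the arms once and keeps a constant number of them already has regret $\tilde O(d^{1/3}T^{2/3})$ in $T$ rounds [5]. Further passes bring the exponent toward $1/2$ [6], [7].

We show that a quorum together with unequal prices removes this possibility. Write
$$e_P=P(P+3)/2,$$
so that $e_1,e_2,e_3=2,5,9$. For prices in $[1,2]$, in the scanning model of Sec. II, our contributions are the following.

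- If $P<m$ and $d$ is large enough, every $P$-pass policy with $M$ words has regret $\tilde\Omega(GM^{-e_P})-m$, for fixed $m$. No noise is needed.
- A matching policy exists, up to logarithmic factors and an additive learning cost. Once $M$ exceeds $d^{1/P}$ by a polylogarithmic factor, only the learning cost remains.
- With $m$ passes, $O(m)$ words suffice to leave only the learning cost. Thus the quorum is exactly the number of passes at which the storage obstacle disappears.

Sec. II gives the model and Sec. III the algorithms. Sec. IV states the upper and lower bounds, and Sec. V draws their consequences. Sec. VI discusses related work and Sec. VII concludes. All proofs are in the Appendix.

## II. Modeling and Problem Formulation

### A. Background and Scenarios

Consider an owner who reviews a long list of candidates and retains a short roster. If $m=1$, or if all prices are equal, any two candidates can be compared directly. Otherwise, the choice between a cheap weak candidate and an expensive strong one depends on the RCR of the final team. That team may include people the owner has not yet met.

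### B. Models and Assumptions

Participant $i\in[\![d]\!]=\{1,\dots,d\}$ has a known price $p_i\in[1,2]$ and a known weight $\omega_i\in[0,1]$. Its sensing values lie in $[0,1]$ and have unknown mean $\tau_i$. The value vectors are i.i.d. across slots, and a value is seen only when its participant is hired. Put $a_i=\omega_i\tau_i$.

As in [1], a *Feasible Sensing Engagement* (FSE) is a set $S$ of at least $m$ participants. Its RCR is $a(S)/p(S)$, where both quantities are sums over $S$. Let $\eta^*\le1$ be the largest RCR. An FSE is *$\epsilon$-optimal* if its RCR is at least $\eta^*-\epsilon$. Removing a member of lowest individual ratio never lowers the RCR, so some optimal FSE $S^*$ has exactly $m$ members.

Represent participant $i$ by the line $\ell_i(\theta)=a_i-\theta p_i$, and put $\ell_S=\sum_{i\in S}\ell_i$. For every $\theta$,
$$\mathrm{RCR}(S)=\theta+\ell_S(\theta)/p(S).\tag{1}$$

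Let $G\ge2$. A *word* has $b=\Theta(\log(dG))$ bits, with $b\ge\log_2G+3$. Prices, weights and readings each fit in a word.

***Definition 1:*** A *$(P,M)$-policy* visits the participants in the order $1,\dots,d$, at most $P$ times over. A participant can join the *roster* only when visited, and can be dropped at any time. Between visits, and after the last one, the policy may run any number of slots, hiring FSEs contained in the roster. Its state has at most $M$ words, including the indices on the roster. Computation, random bits, and read-only access to the prices and weights are free.

BLISS is a $(1,O(d))$-policy.

### C. Problem Formulation

The regret is $R_G(\Phi^*)-R_G(\Phi)$. Here $R_G$ is expected total revenue, and $\Phi^*$ is the best schedule of cost at most $G$ when the means are known [1]. Regret is nonnegative, and repeating $S^*$ shows that
$$G\eta^*-m\le R_G(\Phi^*)\le G\eta^*.\tag{2}$$
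We seek the smallest worst-case regret of a $(P,M)$-policy. The notation $\tilde O,\tilde\Omega,\tilde\Theta$ hides powers of $\log(dG)$.

Our algorithms use estimates through the following interface.

***Definition 2:*** A stream is *$\delta$-accurate* if the visit to $i$ in pass $k$ supplies a line $\ell_i^k$ with price $p_i$, intercept in $[0,1]$, and $\ell_i-\delta\le\ell_i^k\le\ell_i$.

## III. Selection Algorithms with Bounded Storage

### A. Motivations

An optimal team consists of $m$ highest lines at the unknown point $\eta^*$. With about $t$ words, one pass can divide both the range of prices and the range of $\theta$ by $t$. Confusing two nearby lines costs only the product of the two resulting widths. This suggests that pass $k$ should reduce the error by a factor $t^{k+1}$, and $\sum_{k\le P}(k+1)=e_P$.

The difficulty is that lines with very different prices may nearly meet at $\eta^*$. Many price ranges then remain plausible. We resolve this by recording *when* each price range was relevant. In the next pass, each position of the stream needs only one price range per class of participants, and the algorithm identifies that range just before it is needed.

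### B. Algorithm Details

Given $\epsilon\in(0,1]$, put
$$\delta=\epsilon/4,\qquad L=\lceil\log_2(2/\delta)\rceil,\qquad t=\big\lceil\min\{\epsilon^{-1/e_P},d^{1/P}\}\big\rceil .$$

*Cells.* Let $\rho_i$ be the rank of $i$ in nondecreasing price order, with ties broken by index. Put $\mu_i=p_i-1+(\rho_i-1)/d\in[0,2)$. The *$k$-cell* of $i$ is $\lfloor t^k\mu_i\rfloor$.

Cells are ordered consistently with prices, and prices within a $k$-cell differ by at most $t^{-k}$. There are at most $2t$ cells for $k=1$, and each cell splits into at most $t$ cells at the next level. If $t^k\ge d$, each $k$-cell holds at most one participant.

*Classes.* A *class* is a residue class of indices modulo one of the first $\binom m2\lceil\log_2d\rceil+1$ primes. There are $n_{\rm cl}=(m\log 2d)^{O(1)}$ classes. The product of the pairwise differences in $S^*$ has at most $\binom m2\log_2d$ prime divisors. Hence one of our primes puts the members of $S^*$ in different classes, which we call their *own* classes.

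*Trees.* We use binary trees of half-open dyadic intervals, with root $[0,2)$ and depth at most $L$. The endpoints of the leaves are *probes*. Each class $c$ has a set $R_c$ of lines from the current pass and an *archive* $O_c$ from earlier passes. The *top line* at a point is the highest line of $R_c$ there, with ties going to larger $\mu$. In pass $k$, a node is *mixed* if, for some class, the top lines at its two endpoints lie in different $k$-cells.

**Algorithm 1** (for $P<m$).

Start with empty archives and a tree $T_0$ consisting of the root. The *champion* is the first $m$ participants, with score $\hat\theta=0$.

At the start of pass $k$, empty every $R_c$, reset the working tree, and put $\theta_0=\hat\theta$. For each step $u=1,\dots,d$, do the following.

1. *Admit.* If $k=1$, add $\ell_u^k$ to $R_c$ for every class $c\ni u$. Otherwise, find the shallowest node $J$ of $T_{k-1}$ that contains $\hat\theta+2\delta$ and has stamp at least $u$. Class $c\ni u$ admits the line if the $(k-1)$-cell of $u$ equals the label of $J$ for $c$, and *refuses* it otherwise.
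2. *Check.* If some class has admitted lines from more than $(L+1)t$ different $k$-cells in this pass, return the champion.
3. *Rebuild.* Build the working tree from the root down. Split a node $I$ of depth less than $L$ exactly when it is mixed, or is split in $T_{k-1}$, or meets $[\theta_0,\theta_0+4t|I|]$.
4. *Prune.* Keep in each $R_c$ only the top lines at the probes.
5. *Record.* Give each leaf the *stamp* $u$. Its *label* for $c$ is the $k$-cell of the top line at its left endpoint, if there is one. Surviving non-leaves keep their stamps and labels, and new non-leaves have stamp $0$.
6. *Update.* Using all stored lines, find $m$ distinct participants with the highest estimated RCR, if $m$ are available. If this RCR exceeds $\hat\theta$, make them the champion and update $\hat\theta$.

At the end of the pass, add each $R_c$ to $O_c$ and save the working tree as $T_k$. After pass $P$, return the champion.

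**Algorithm 2** (for $P\ge m$).

Start with $S_0=\emptyset$. In pass $j+1$, for $j=0,\dots,m-1$, find the participant $i\notin S_j$ maximizing
$$\frac{\hat a(S_j)+(m-j)\hat a_i}{p(S_j)+(m-j)p_i},\tag{3}$$
where hats denote estimates. Put $S_{j+1}=S_j\cup\{i\}$. Return $S_m$.

Thus Algorithm 2 scores a candidate as though copies of that candidate could fill all remaining places.

## IV. Performance Analysis

### A. Accuracy of the FSE Selection

Fix a completed pass $k$ and a point $z$. Let $J_u^k(z)$ be the largest interval that is the leaf containing $z$ after one of the steps $u,\dots,d$. These intervals shrink as $u$ grows. An *epoch* is a maximal run of steps with the same interval.

The interval $J=J_u^k(z)$ is a node after every step from $u$ on. It is a leaf at the end of its epoch and never later. It is therefore the shallowest node of $T_k$ containing $z$ with stamp at least $u$. Also, $J_u^k(z')=J$ for all $z'\in J$.

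The first lemma shows that one pass preserves almost perfectly every line outside the labeled cell.

***Lemma 1:*** Let class $c$ admit a line $\ell$ at step $u$ of a completed pass $k$. Let $J=J_u^k(z)$, and let $E$ be the upper envelope of $R_c$ at the end of the pass. Then:

i) $E(z)\ge\ell(z)-2|J|t^{-k}-\delta$.

ii) $E(z)\ge\ell(z)-\delta$ if $J$ has depth $L$, or $t^k\ge d$, or the $k$-cell of $\ell$ differs from the label of $J$ for $c$.

The second lemma shows that the algorithm looks up the correct label without knowing $\eta^*$.

***Lemma 2:*** Let the stream be $\delta$-accurate. Suppose that $\hat\theta<\eta^*-\epsilon$ at the start of step $u$ of pass $k\ge2$, and put $N=[\hat\theta+2\delta,\eta^*]$. Then:

i) $N\subseteq J_u^{k-1}(\eta^*)$.

ii) If class $c$ refuses $u$, then at every $z\in N$ some line of $O_c$ has height at least $\ell_u(z)-2\delta$.

***Theorem 1:*** Algorithm 1 stores $O(P^2n_{\rm cl}^2L^2t)$ lines, labels and nodes. On an $(\epsilon/4)$-accurate stream, it returns an $\epsilon$-optimal FSE.

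***Theorem 2:*** Algorithm 2 uses $m$ passes and $O(m)$ words. On a $\delta$-accurate stream, it returns a $2m\delta$-optimal FSE. With exact values it is optimal.

### B. Regret Bounds

We obtain policies by sampling each visited participant and then committing to the returned FSE. Write $\Psi=m^2d^{1/3}G^{2/3}\log_2G$ for the learning cost.

***Theorem 3:*** There is $\Lambda=(mb)^{O(1)}$ for which the following hold.

i) If $P\ge m$, a $(P,O(m))$-policy has regret $O(\Psi)$.

ii) If $P<m$ and $M\ge\Lambda$, a $(P,M)$-policy has regret at most $G(M/\Lambda)^{-e_P}+O(\Psi)$.

iii) If $P<m$ and $M\ge\Lambda d^{1/P}$, a $(P,M)$-policy has regret $O(\Psi)$.

### C. The Lower Bound

We encode *tree pointer jumping*. Its input is a complete $t$-ary tree of depth $P$, with a pointer to a child at every internal node and a bit at every leaf. Player $k$ holds the data at depth $k$. In each round, players $P,\dots,0$ broadcast in that order, using public coins. The last message must be the bit at the leaf reached from the root.

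***Fact*** ([13, Theorem 4.5], as stated in [14, Theorem 3.2]): A $P$-round protocol with error at most $1/3$ on every input needs $\Omega(t/(P+1)^2)$ bits in some round.

Let $1\le P<m$ and $t\ge2$. Let $K$ be the power of two in $[100mt,200mt)$, and put
$$g_0=1,\qquad s_k=K^{-k},\qquad w_k=g_{k-1}/K,\qquad g_k=s_kw_k=K^{-e_k}.$$
Siblings at depth $k$ will have prices $s_k$ apart and will be best at points $w_k$ apart. Choosing a wrong sibling then costs order $g_k$. The pointers at depth $k$ must be encoded below this scale, which explains the choice of $w_{k+1}$.

Nodes are strings over $[\![t]\!]$. Put $x_\emptyset=1/4$ and $N_\emptyset(\theta)=1/2-2\theta$. For a child $vj$ at depth $k$, define
$$x_{vj}=x_v+jw_k,\qquad N_{vj}(\theta)=N_v(\theta)+js_k(\theta-x_v)-(t^2+j^2/2)g_k.\tag{4}$$
For $v$ at depth $k$, define the following sum of $m$ lines:
$$H_v=(m-P-1)N_\emptyset+\sum_{u\text{ a proper prefix of }v}N_u+(P+1-k)N_v .$$
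Put $\pi(v,j)=H_v(x_v)-H_{vj}(x_{vj})$.

The instance has unit weights and deterministic values. Its participants are listed in this order.

- Each leaf $v$ has two participants with the price of $N_v$. The one selected by the leaf's bit has line $N_v$, and the other has value $0$.
- Each internal node $v$ with pointer $j$ has one participant with line $N_v+\pi(v,j)$. These are listed by decreasing depth.
- There are $m-P-1$ participants with line $N_\emptyset$.
- All remaining participants have value $0$ and price $2$.

This is possible whenever $d\ge3t^P+m$. Let $v_0,\dots,v_P$ be the path defined by the pointers. The *path team* consists of its $P+1$ participants, using the selected one at the leaf, and the $m-P-1$ copies of $N_\emptyset$.

***Lemma 3:*** The prices lie in $[1,2]$ and do not depend on the input. The values lie in $[0,1]$, and all these numbers are multiples of $g_P/2$. The path team has RCR $x_{v_P}\ge1/4$. Every other FSE has RCR at most $x_{v_P}-g_P/(10m)$.

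***Theorem 4:*** There is a constant $c_0$ with the following property. Let $1\le P<m$, $t=\lceil c_0P^3Mb\rceil$ and $d\ge3t^P+m$. Every $(P,M)$-policy has regret at least
$$\frac{G}{30m}\,(200mt)^{-P(P+3)/2}-m$$
on some instance with unit weights and deterministic values.

## V. Consequences

### A. On Regret

Enlarge $\Lambda$, if necessary, so that $\Lambda\ge8c_0m^3b$.

***Corollary 1:*** Fix $P<m$. If $\Lambda\le M\le d^{1/P}/\Lambda$, $G\ge dM^{3e_P}$, and $G$ is large enough, the minimax regret of $(P,M)$-policies is $\tilde\Theta(GM^{-e_P})$.

The next statement shows that the storage of BLISS is nearly optimal for one pass.

***Corollary 2:*** Fix $m\ge2$, and let $G=d^{10}$ with $d$ large. For some $c>0$, every $(1,M)$-policy with $M\le cd/\log d$ has regret $\Omega(d^8)$ on an instance where the bound of [1, Theorem 4] is $O(d^6\log d)$.

### B. On Passes and Storage

***Corollary 3:*** Let $d=\lceil G^\alpha\rceil$ for fixed $\alpha\in(0,1)$. Let $m$ be at most polylogarithmic in $G$, and let $M$ be a sufficiently large fixed power of $\log G$. Put $P_0=\sqrt{\log G/\log\log G}$. If $P<m$ and $P=o(P_0)$, the minimax regret is $G^{1-o(1)}$. In contrast, $\min\{m,O(P_0)\}$ passes achieve regret $\tilde O(G^{(2+\alpha)/3})$.

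We also settle the storage needed for the selection step of BLISS alone.

***Corollary 4:*** Let $P<m$, $d\ge2m$ and $0<\epsilon<1$. Finding an $\epsilon$-optimal FSE from exact values in $P$ passes, with probability at least $2/3$, takes
$$\min\{d^{1/P},\ \epsilon^{-2/(P(P+3))}\}$$
bits, up to factors polynomial in $m$, $\log d$ and $\log(2/\epsilon)$.

## VI. Related Work

Budgeted bandits with multiple plays are studied in [1]–[4] without restricting the policy to sublinear storage. With all values in memory, the best-ratio subset can be found in linear time [8]. Representing ratios by parametric lines is classical [9].

The closest learning results concern streaming bandits. Wang [5] settled the one-pass regret for small memory. Agarwal, Khanna and Patil [6] found the $P$-pass exponent $2^P/(2^{P+1}-1)$, and He, Ye and Zhang [7] determined the dependence on memory. Those lower bounds come from sampling noise, and their exponent is at most $2/3$. Ours needs no noise and reaches $G^{1-o(1)}$ in Corollary 3. Like [7], we charge for stored statistics. If statistics of dropped participants were free, two passes would suffice for selection.

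Chan and Chen [10] and Assadi, Karpov and Zhang [11] study multi-pass linear programming in low dimension. For exact planar programs, [11] gives an $\Omega(n^{1/(2P)}/P^3)$ space bound for $P$ passes, and an algorithm with $\tilde O(n^{1/P})$ space and $O(P)$ passes. These results do not determine an accuracy exponent or a threshold in the quorum.

We borrow three tools. Adaptive refinement of probe directions is due to Hershberger and Suri [12], whose one-pass convex hull summary has the quadratic accuracy corresponding to $e_1=2$. The communication bound is due to Chakrabarti, Cormode and McGregor [13], and our simulation follows its use by Chakrabarti and Wirth [14]. Separating a small set modulo a prime goes back to [15]. To our knowledge, the construction (4), the time-stamped admission rule, the exponent $e_P$ and the threshold $P=m$ are new.

## VII. Conclusion

For a fixed quorum, we have determined up to logarithmic factors the regret caused by limited storage, in the range where it dominates the learning cost. Its exponent is quadratic in the number of passes, and this source of regret disappears at $m$ passes. We have not optimized the learning cost $\Psi$, and our bounds differ by factors depending on $m$. Both remain open.

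## Appendix

***Proof of Lemma 1:*** Let $J=I_1\supsetneq\dots\supsetneq I_n$ be the intervals of the epochs of $z$ from step $u$ on. Let $\alpha_h,\beta_h$ be the top lines of class $c$ at the left and right endpoints of $I_h$ at the end of epoch $h$. Put $E_h=\max(\alpha_h,\beta_h)$, so that $E\ge E_n$.

Call a line *covered at $h$* if it is at most $\alpha_h$ at the left endpoint and at most $\beta_h$ at the right endpoint. These endpoints are probes throughout epoch $h$, so the heights stored there never decrease during it. Hence $\ell$ is covered at $1$. Likewise $\alpha_h$ and $\beta_h$ are covered at $h+1$, and so is every line bounded by $E_h$ on $I_h$.

Let $g$ be covered at $h$, and write $p_g$ for its price. If $p_g\ge p_{\alpha_h}$, then $g\le\alpha_h$ on $I_h$. If $p_g\le p_{\beta_h}$, then $g\le\beta_h$ on $I_h$. Otherwise $g\le\alpha_h+|I_h|(p_{\alpha_h}-p_{\beta_h})$ there. This gives two cases.

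- If $I_h$ has depth less than $L$, it is not mixed, so $\alpha_h$ and $\beta_h$ share a cell $C_h$. Then $g\le E_h+|I_h|t^{-k}$ on $I_h$. Moreover, $g\le E_h$ on $I_h$ if $g$ is outside $C_h$ or if $\alpha_h=\beta_h$.
- If $I_h$ has depth $L$, then $h=n$ and $g\le E_h+\delta$ on $I_h$.

Apply these bounds first to $\ell$, and then in each later epoch to the higher at $z$ of the preceding $\alpha$ and $\beta$. Since $\sum_h|I_h|\le2|J|$, this proves i). It also proves ii) when $J$ has depth $L$ or the cells are singletons.

It remains to treat $\ell$ outside $C_1$, which is the label of $J$. We claim that for each $I_h$ of depth less than $L$, there are lines $g,g'$ in $C_1$ with
$$\ell\le\max(g,g')\le E_h\quad\text{on }I_h.$$
For $h=1$, take $\alpha_1,\beta_1$. If the claim holds at $h$, then $\ell,g,g'$ are all covered at $h+1$. If $C_{h+1}\ne C_1$, then $g,g'\le E_{h+1}$ on $I_{h+1}$, and we keep them. If $C_{h+1}=C_1$, then $\ell\le E_{h+1}$ on $I_{h+1}$, and we take $\alpha_{h+1},\beta_{h+1}$. This proves the claim. A final epoch of depth $L$ loses at most $\delta$. □

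***Proof of Lemma 2:*** We first record a consequence of the Update step. Let $z\le\eta^*$ and $\Delta\ge0$. Suppose that, for every $i\in S^*$, its own class stores a line of height at least $\ell_i(z)-\Delta$ at $z$. These lines belong to distinct participants, and their heights sum to at least $-m\Delta$. By (1),
$$\hat\theta\ge z-\Delta.\tag{5}$$

We now use induction over the steps. The interval $N$ only shrinks, and the archives only grow.

For i), let $x$ be the left endpoint of $J_u^{k-1}(\eta^*)$. Suppose that $x>\hat\theta+2\delta$. Then $x$ belongs to $N$ now and at all earlier steps. Consider the most recent visit of each $i\in S^*$, and its own class.

- If $i$ was refused, the induction hypothesis ii) supplies a stored line of height at least $\ell_i(x)-2\delta$ at $x$.
- If $i\ge u$ was admitted in pass $k-1$, then $x$ was a probe from that visit to the end of the pass. So an archived line has height at least $\ell_i(x)-\delta$ there.
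- If $i<u$ was admitted in pass $k$, the same bound holds for a current line. Indeed, $x$ is a probe of $T_{k-1}$ and hence of every tree in pass $k$.

Now (5) gives $\hat\theta\ge x-2\delta$, a contradiction. This proves i).

By i), the node looked up at step $u$ equals $J_u^{k-1}(z)$ for every $z\in N$. Suppose that $c$ refuses $u$. If it also refused $u$ in pass $k-1$, then ii) follows by induction. Otherwise it admitted $\ell_u^{k-1}$, whose $(k-1)$-cell differs from that node's label. Lemma 1 ii) gives an archived line of height at least $\ell_u^{k-1}(z)-\delta\ge\ell_u(z)-2\delta$. □

***Proof of Theorem 1:*** *Storage.* As a point moves right, the price and the cell of a class's top line never increase. By the Check step, each class therefore makes at most $(L+1)t$ nodes mixed at any depth. At most $4t+2$ nodes per depth are split for being near $\theta_0$. Each pass thus adds $O(n_{\rm cl}L^2t)$ nodes to those of the previous tree. Every node carries $O(n_{\rm cl})$ lines and labels, and we keep the lines of at most $P$ passes. The bound follows.

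*Accuracy.* Estimates are lower bounds, so the champion's true RCR is at least $\hat\theta$. Suppose that the final $\hat\theta$ is less than $\eta^*-\epsilon$. Then Lemma 2 applies at every step of every pass after the first.

By Lemma 2 i), every node looked up contains $\eta^*$, and there are at most $L+1$ such nodes. So each class admits at most $(L+1)t$ different $k$-cells in pass $k\ge2$. In pass 1 it admits at most $2t$. The Check step never stops the algorithm.

Let $r_k=\eta^*-\hat\theta$ after pass $k$, with $r_0\le1$. During pass $k$, a leaf $I\ni\eta^*$ of depth less than $L$ misses $[\theta_0,\theta_0+4t|I|]$. Hence $|I|<r_{k-1}/(4t)$.

Apply Lemma 1 at $z=\eta^*$ to the admitted members of $S^*$, and Lemma 2 ii) to the refused ones. By (5),
$$r_k\le2\delta+\tfrac12r_{k-1}t^{-k-1}.$$
Since $r_k>4\delta$, this implies $r_k\le r_{k-1}t^{-k-1}$, and so $r_P\le t^{-e_P}$. If $t\ge\epsilon^{-1/e_P}$, this is a contradiction. Otherwise $t^P\ge d$. Then Lemma 1 ii), Lemma 2 ii) and (5) give $r_P\le2\delta$, again a contradiction. □

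***Proof of Theorem 2:*** Let $\eta_j$ be the best RCR of an $m$-set containing $S_j$, attained by $T$. Evaluate all lines at $\eta_j$. The average height over $T\setminus S_j$ is $\bar\ell=-\ell_{S_j}/(m-j)$.

Some member of $T\setminus S_j$ has height at least $\bar\ell$, so its score (3), computed with true values, is at least $\eta_j$. Estimation lowers each score by at most $\delta$. The chosen participant $i$ therefore has true score at least $\eta_j-\delta$. The denominator in (3) is at most $2m$, so $\ell_i\ge\bar\ell-2m\delta$.

If $i\in T$, then $\eta_{j+1}=\eta_j$. Otherwise, replace the lowest member of $T\setminus S_j$ by $i$. The new team has total height at least $-2m\delta$, so (1) gives $\eta_{j+1}\ge\eta_j-2\delta$. Since $\eta_0=\eta^*$, the result follows. □

***Proof of Theorem 3:*** We may assume $d\le G$, since regret is at most $G$. Keep the first $m$ participants permanently as companions, postponing their processing until all have been visited. Also keep the champion and every participant with a stored line.

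At each visit, hire the visited participant with $m-1$ companions for $O(\delta^{-2}\log G)$ slots. Shift the weighted sample mean down by $\delta/4$, round it down to a dyadic grid of spacing between $\delta/8$ and $\delta/4$, and clip it to $[0,1]$. There are at most $dm\le G^2$ visits. By Hoeffding's inequality and a union bound, the stream is $\delta$-accurate with probability at least $1-1/G$.

Sampling costs $O(m^2d\delta^{-2}\log G)$. If this exhausts the budget, it also bounds the regret. Otherwise, hire the returned FSE until less than $2m$ remains. If that FSE is $\epsilon$-optimal on accurate streams, (2) bounds the regret by
$$\epsilon G+O(m^2d\delta^{-2}\log G).$$

For i), use Algorithm 2 with $\delta=(d/G)^{1/3}$ and $\epsilon=2m\delta$. For ii) and iii), use Algorithm 1. When $\epsilon\ge(d/G)^{1/3}$ we have $L=O(b)$, so its storage is at most $\Lambda\min\{\epsilon^{-1/e_P},d^{1/P}\}$ words for a suitable $\Lambda=(mb)^{O(1)}$. Take $\epsilon=\max\{(M/\Lambda)^{-e_P},(d/G)^{1/3}\}$ for ii), and $\epsilon=(d/G)^{1/3}$ for iii). □

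***Proof of Lemma 3:*** We use $K\ge100mt\ge200t$. Each of the sequences $s_k,w_k,g_k$ falls by a factor of at least $K$ per step, and $g_{k+1}\le g_k/K^2$.

*The instance is valid.* The price of node $j_1\cdots j_k$ is $2-\sum_ij_is_i\in[1,2]$. For $vj$ at depth $k$,
$$\pi(v,j)=\big[H_v(x_v)-H_v(x_{vj})\big]+(P+1-k)(t^2-j^2/2)g_k .$$
The bracket lies in $[0,2mtw_k]$, and the second term lies in $[0,mtw_k]$. Therefore
$$0\le\pi(v,j)\le3mtw_k\le0.03\,g_{k-1}.\tag{6}$$
By (4), $0\le x_v-1/4\le0.01$ and $-0.01\le N_v(1/4)\le0$. A line of price $p$ has intercept $\ell(1/4)+p/4$, so the nonzero values lie in $[0.24,0.53]$. Every $x_v$ is a multiple of $w_P$, and every price is a multiple of $s_P$. Thus (4) and the definition of $\pi$ produce multiples of $g_P/2$.

*The path team.* Write $v_k=v_{k-1}j_k$ and $\theta^*=x_{v_P}$. The total height of the path team at $\theta^*$ telescopes:
$$H_{v_P}(x_{v_P})+\sum_{k=1}^P\pi(v_{k-1},j_k)=H_\emptyset(1/4)=0.$$
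So its RCR is $\theta^*$.

Put $n_k=N_{v_k}(\theta^*)$. We have $\theta^*-x_{v_{k-1}}=(j_k+\xi_k)w_k$ with $0\le\xi_k\le0.01$. By (4),
$$N_{v_{k-1}j}(\theta^*)=n_{k-1}+g_k\big(j(j_k+\xi_k)-j^2/2-t^2\big).\tag{7}$$
Taking $j=j_k$ gives $-t^2g_k\le n_k-n_{k-1}\le0$. Since $-0.02\le n_0\le0$, it follows that
$$0\ge n_0\ge\dots\ge n_P\ge-0.03,\qquad n_P\ge n_k-0.01g_k\quad(0\le k\le P).\tag{8}$$
By (6) and (8), every member of the path team has height at least $n_P$ at $\theta^*$.

*Other participants.* Let node $u$ leave the path at depth $k$ through child $j$, and put $h=|j-j_k|\ge1$. By (7),
$$N_{v_{k-1}j}(\theta^*)-n_k=g_k\big((j-j_k)\xi_k-h^2/2\big)\le-0.49\,hg_k .$$
Every node $u'$ in the subtree of $v_{k-1}j$ has $|\theta^*-x_{u'}|\le2hw_k$. So the remaining steps of (4) down to $u$ add at most
$$2hw_kt\sum_{i>k}s_i\le0.02\,hg_k.$$
The pointer at $u$, if any, adds at most $0.03g_k$ by (6). With (8), the participant's height at $\theta^*$ is at most $n_P-0.4g_P$. Participants of value $0$ have height at most $-1/4$ and satisfy the same bound.

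*Other teams.* Let a different FSE $S$ omit $q$ members of the path team and contain $q'$ other participants. Then $q'\ge\max(q,1)$. Since $n_P\le0$,
$$\ell_S(\theta^*)\le-qn_P+q'(n_P-0.4g_P)\le-0.4q'g_P .$$
Also $p(S)\le2(m+q')\le4mq'$. Equation (1) completes the proof. □

***Proof of Theorem 4:*** If $g_P<1/G$, the claimed bound is negative. Otherwise the numbers in Lemma 3 fit in a word.

Draw a public $U$ uniformly from $[0,G)$. Lay the policy's payments consecutively on this interval. Let $S_U$ be the FSE whose payment covers $U$, with RCR defined as $0$ if that part of the budget is unspent. The expected revenue equals $G\,\mathbb E[\mathrm{RCR}(S_U)]$.

Suppose that, on every input, $S_U$ is the path team with probability at least $2/3$. We build a protocol. Player $k$ knows the values of the participants at depth $k$, and player 0 also handles the final two groups. Each player simulates the policy on its own block of the stream.

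A player then broadcasts the policy's state, the values of the rostered participants, the amount spent, and the answer if it has been determined. This lets the next player simulate every permitted hire. The player who simulates $S_U$ reads the answer from the index of its leaf participant, answering arbitrarily if there is not exactly one. After the last visit, player 0 finishes the simulation and announces the answer.

The protocol has $P$ rounds, uses $O(PMb)$ bits per round, and errs with probability at most $1/3$. For large enough $c_0$, this contradicts the Fact.

On some input, therefore, $S_U$ differs from the path team with probability more than $1/3$. By Lemma 3, the expected revenue there is at most $G\eta^*-Gg_P/(30m)$. Now use (2) and $g_P\ge(200mt)^{-e_P}$. □

***Proof of Corollaries 1–4:*** For Corollary 1, the range of $M$ gives $t\le d^{1/P}/4$ and $m\le d/4$, so Theorem 4 applies. The condition on $G$ gives $GM^{-e_P}\ge d^{1/3}G^{2/3}$. This absorbs the additive terms in Theorems 3 and 4, up to logarithmic factors.

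For Corollary 2, we have $b=\Theta(\log d)$, so a small $c$ ensures $3t+m\le d$. Theorem 4 gives regret $\Omega(G/d^2)$. By Lemma 3, the RCR gap is $\gamma=\Omega(d^{-2})$. With our normalization, the bound in [1, Theorem 4] is $O(d^2\gamma^{-2}\log G)=O(d^6\log d)$.

For Corollary 3, the number $t$ in Theorem 4 is polylogarithmic in $G$. If $P=o(P_0)$, both $t^P$ and $(200mt)^{e_P}$ are $G^{o(1)}$, which gives the lower bound. For the upper bound, take $M\ge\Lambda\log G$. Then $(M/\Lambda)^{e_P}\ge G$ for some $P=O(P_0)$. Apply Theorem 3 ii), or Theorem 3 i) if this $P$ is at least $m$.

For Corollary 4, the upper bound is Theorem 1 applied to rounded values. For the lower bound, take the largest $t$ satisfying $3t^P+m\le d$ and $(200mt)^{-e_P}>10m\epsilon$. If no such $t\ge2$ exists, the stated minimum is $O(m^2)$ and the claim is trivial. Otherwise $t=\Omega(\min\{d^{1/P},\epsilon^{-1/e_P}\}/m^2)$, and Lemma 3 makes the path team the only $\epsilon$-optimal FSE. The players simulate the algorithm by broadcasting its state, so the Fact requires $\Omega(t/P^3)$ bits. □
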